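# Root-NT Off-Policy Evaluation in Spatial Markets from a Slowly Converging Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform randomizes treatments over $N$ interacting regions and $T$ periods to learn the long-run value of a policy. The existing mean-field theory attains the rate $(NT)^{-1/2}$ when each region's Q-function is exactly local, nuisance estimators converge faster than $(NT)^{-1/4}$, and $T\gg N$. We obtain this rate without these three conditions. We assume conditionally independent local transitions with bounded densities, a graph of polynomial growth, local policies, known randomization, local overlap and exponential mixing. Suppose a simulator has bounded one-step densities with $L^1$ error at most $(NT)^{-\alpha}$, for a known but arbitrarily small $\alpha>0$. By splicing observed pieces of trajectory into this simulator, we construct an estimator with mean squared error $O(1/(NT))$ once $T\gtrsim\alpha^{-1}\log(NT)$. It needs no smoothness and no reward model. Conversely, if the guaranteed simulator error decays more slowly than every power of $NT$, no estimator attains this rate uniformly. For transition densities that are bounded below and Hölder continuous of any positive order, the simulator can be learned from the experiment itself, with $N$ as large as any fixed power of $T$.

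## 1. Introduction

A ride-sharing platform that is considering a new subsidy policy can divide a city into $N$ regions and randomize the subsidy in each region over $T$ periods. From this single trajectory it wants to learn the long-run average outcome of the new policy. A subsidy changes supply in adjacent regions in the next period, and in their neighbors after that. Eventually every action can affect every region. The question is whether the $NT$ observations still determine the policy value to accuracy $(NT)^{-1/2}$.

Shi et al. (2023) posed this question as off-policy evaluation in multi-agent reinforcement learning (MARL). They proved the rate $(NT)^{-1/2}$ for a doubly robust estimator based on the mean-field approximation of Yang et al. (2018). Two challenges remain.

The first is spatial. Their theorem requires each region's Q-function to depend only on a summary of its neighborhood. They justify this by assuming that the summary evolves on its own, which local dynamics do not imply. On a path of three regions, the summary of region 1 contains the state of region 2, whose next value depends on region 3.

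The second is statistical. The Q-functions and density ratios must be estimated with error $o_p((NT)^{-1/4})$, and $T$ must be much larger than $N$. A function of $D$ variables with smoothness $\beta$ is learned from one region's data at rate $T^{-\beta/(2\beta+D)}$. This is too slow when $\beta\le D/2$, and the requirement becomes more severe as the city grows.

Several papers study related forms of interference. Dai et al. (2024) replace the neighborhood average by a learned permutation-invariant summary. Jia, Kallus and Yu (2023) obtain mean squared error $\widetilde O(1/(NT))$ when the units' states evolve independently given the treatments, so that effects do not travel through states. Li and Liu (2026) give doubly robust estimators when a local exposure history is sufficient. Hallak et al. (2015) evaluate policies in finite factored decision processes, and Qu et al. (2020) use the decay of distant influences to learn policies on networks.

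For a single agent, marginalized importance sampling (Liu et al., 2018) and its doubly robust versions (Kallus and Uehara, 2022; Liao et al., 2022) are the standard tools. The latter need a product of two nuisance errors to be negligible. Such a product cannot be improved for treatment effects with black-box nuisances and unknown propensities (Jin and Syrgkanis, 2025, in the framework of Balakrishnan, Kennedy and Wasserman, 2023).

The closest result to ours is the deeply-debiased estimator of Shi et al. (2021), which is related to higher-order influence functions (Robins et al., 2008) and allows any polynomial nuisance rates. It assumes a bounded conditional density ratio containing a multiple of $\mathbb I\{(a,s)=(a_0,s_0)\}/p_\infty(a,s)$, where $p_\infty$ is the stationary state-action law. For $N$ agents the maximum of this term is at least $2^N$, and for continuous states it is not a bounded function.

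Our contributions are as follows. All hold under the locality, boundedness, randomization, overlap and mixing assumptions of Section 2, on graphs whose balls of radius $r$ contain $O(r^g)$ regions.

First, we turn any simulator with bounded densities and one-step $L^1$ error $(NT)^{-\alpha}$, $0<\alpha\le1$, into bounded and nearly unbiased importance weights. For $T\ge C\alpha^{-1}\log(NT)$ the resulting estimator satisfies
$$
\mathbb E\{\widehat V-V(\pi)\}^2\le \frac{\exp(C\alpha^{-(g+2)})}{NT}. \tag{1}
$$
The constant $C$ does not depend on $N$, $T$, $\alpha$ or the state spaces. Regions may be heterogeneous, and interference may reach any distance.

Second, we give asymptotically exact confidence intervals when $\alpha$ is fixed, rewards have nondegenerate noise and $T\gg\log^{2g+3}(NT)$.

Third, we show that the constant in (1) must grow at least exponentially in $1/\alpha$. Consequently, when $T\gg\log(NT)$, the minimax risk is of order $1/(NT)$ **if and only if** the guaranteed simulator error decays at some polynomial rate. The exponent $1/4$ plays no role in this characterization.

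Several ingredients have precedents. Fonteneau et al. (2013) assemble artificial trajectories from logged transitions, and Gottesman et al. (2019) combine such transitions with a model. Rakhsha et al. (2022) correct an approximate model repeatedly in planning. For one agent, our expansion resembles the memory expansion of Mori (1965). The lower bound combines a hidden chain in the style of Hu and Wager (2023) with rough nuisance functions as in Robins and Ritov (1997). The new step is an expansion whose terms can all be estimated without bias while reweighting only a bounded number of regions.

Section 2 gives the framework, Section 3 constructs the estimator, and Section 4 is a discussion. The theorems are stated in Appendix A and proved in Appendix C.

## 2. A local dynamics framework for MARL

The agents $1,\ldots,N$ are the vertices of a known undirected graph. Let $\mathcal N_r(i)$ be the ball of radius $r$ around $i$. Write $\mathcal N(i)=\mathcal N_1(i)$, $\mathcal N(U)=\bigcup_{i\in U}\mathcal N(i)$ and $\Delta=\max_i|\mathcal N(i)|$.

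At time $t$, agent $i$ has a state $S_{i,t}$, an action $A_{i,t}\in\{0,1\}$ and a reward $R_{i,t}\in[-1,1]$. The state lies in a standard Borel space with a reference probability measure $\lambda_i$. All densities are taken with respect to products of these measures, denoted by $\lambda$. Put
$$X_{i,t}=(S_{j,t},A_{j,t})_{j\in\mathcal N(i)}.$$
We observe times $0\le t<T$ under a behavior policy $b$, from an arbitrary initial law. The target policy is $\pi$.

Fix known constants $\kappa\ge2$, $\gamma\in[1/2,1)$ and $g\ge0$. We make five standing assumptions.

**(PG) Polynomial growth.** $|\mathcal N_r(i)|\le\kappa(1+r)^g$ for all $i$ and $r$.

**(LM) Local Markov dynamics.** Given the history through the actions at time $t$, the pairs $(R_{i,t},S_{i,t+1})$ are independent across agents. The law of the $i$th pair is a time-invariant function of $X_{i,t}$. The next state has a density $p_i(\cdot\mid X_{i,t})\le\kappa$.

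**(LR) Local randomization.** Under either policy, actions are independent given the history through the current states. They have known probabilities $b_i(\cdot\mid S_t)$ or $\pi_i(\cdot\mid S_t)$, which depend only on $S_{\mathcal N(i),t}$. Moreover $b_i\ge1/\kappa$.

**(EM) Exponential mixing.** Under either policy, for every set $U$ of agents, the laws of $S_{U,t}$ from any two initial states are within total variation distance $\kappa|U|\gamma^t$.

By (EM), each policy has a unique stationary state law. Denote these by $\nu=\nu^b$ and $\nu^\pi$. By (LM), the marginal of $\nu$ on $U$ has a density $\nu_U\le\kappa^{|U|}$.

**(LO) Local overlap.** $\nu_U\ge\kappa^{-|U|}$ for every $U$.

Square and hexagonal grids satisfy (PG) with $g=2$. Condition (LO) holds if $p_i\ge1/\kappa$, but it also permits transition densities with zeros. The target policy may be deterministic and discontinuous.

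Let $r_i(x)=\mathbb E(R_{i,t}\mid X_{i,t}=x)$, and let $\mu_i^\pi$ be the stationary law of $X_{i,t}$ under $\pi$. Our estimand is
$$
V(\pi)=\frac1N\sum_{i=1}^N\int r_i\,d\mu_i^\pi .
$$
Under consistency and sequential randomization, this is the long-run average of potential outcomes defined by Shi et al. (2023).

A *simulator* is a collection of conditional probability densities $\widehat p_i(\cdot\mid x_i)$. We treat it as fixed and discuss fitted simulators in Appendix B.

**(SA) Simulator accuracy.** For every $i$, we have $\widehat p_i\le\kappa$ and
$$
\max_{a\in\{0,1\}^{\mathcal N(i)}}\iint|\widehat p_i(y\mid s,a)-p_i(y\mid s,a)|\,\lambda_i(dy)\,\lambda(ds_{\mathcal N(i)})\le\delta .
$$

Unless stated otherwise, $NT\ge2$ and $\delta=(NT)^{-\alpha}$ with $0<\alpha\le1$. The estimator uses a horizon and an order,
$$
m=4+\Big\lceil\frac{4\log(NT)}{\log(1/\gamma)}\Big\rceil,\qquad k=\Big\lceil\frac{2(\Delta+1)^2}{\alpha}\Big\rceil .
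$$

## 3. Off-policy evaluation in MARL

We first describe how to enter observed data from a simulated state. We then expand the value in the resulting errors and estimate each term. Lower-case letters $s,a,x$ denote a simulated path, whose times we call *layers*.

### 3.1. Restarting from the data

Fix a state vector $s^\circ$. Run the simulator under $b$ from $s^\circ$, and define
$$
\widehat\nu_U(y)=\max\Big\{\kappa^{-|U|},\ \mathbb E_{\rm sim}\prod_{j\in U}\widehat p_j(y_j\mid x_{j,m-1})\Big\}.
$$
For a set $U$ and a layer $t\ge1$, write
$$
p_{U,t}=\prod_{j\in U}p_j(s_{j,t}\mid x_{j,t-1}).
$$
Define $\widehat p_{U,t}$ and $e_{U,t}$ in the same way from $\widehat p_j$ and $e_j=p_j-\widehat p_j$. Finally, let
$$
q_{U,t}=\widehat p_{U,t}\,\frac{\nu_U(s_{U,t})}{\widehat\nu_U(s_{U,t})}.
$$
All four quantities equal one when $U$ is empty.

The kernel $q_{U,t}$ is unknown, but we can integrate against it without bias. We take $s_{U,t}$ from a fresh stationary trajectory and attach the weight $\widehat p_{U,t}/\widehat\nu_U$. We call this a *restart*. After a restart, the simulated states on $U$ are observed states, so true transitions from them are available in the data.

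With one agent, this suggests writing $p=q+(p-q)$ in every layer and keeping the terms with fewer than $k$ factors $p-q$. With many agents, restarting a whole layer has a weight that is exponential in its size. We therefore use observed states only where a later transition needs them.

### 3.2. An expansion in local errors

Fix an agent $i$ and put $L_t=\mathcal N_{2(m-t)+2}(i)$. Only the states in $L_t$ at layer $t$ can affect $x_{i,m}$. For functions $\psi_t$ of $(s_{t-1},a_{t-1},s_t)$, define
$$
\langle\psi;f\rangle=\int\sum_{a_0,\ldots,a_m}f(x_{i,m})\prod_{t=0}^m\pi(a_t\mid s_t)\prod_{t=1}^m\psi_t\ \nu(ds_0)\prod_{t=1}^m\lambda(ds_t).
$$
For $\psi^*_t=p_{L_t,t}\,\widehat p_{L_t^c,t}$, this is the true mean of $f(X_{i,m})$ under $\pi$, started from $\nu$.

For any $I\subseteq L_t$,
$$
p_{L_t,t}=\{q_{I,t}+(p_{I,t}-q_{I,t})\}\prod_{j\in L_t\setminus I}(\widehat p_{j,t}+e_{j,t}). \tag{2}
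$$
We call the second summand in each bracket an *error*. Starting with $I_m=\mathcal N(i)$, apply (2) with $I=I_t$ for $t=m,\ldots,1$.

A term in layer $t$ is specified by two choices. The first is $\epsilon_t\in\{0,1\}$, which indicates whether the first bracket contributes its error. We set $\epsilon_t=0$ if $I_t=\emptyset$. The second is the set $J_t\subseteq L_t\setminus I_t$ of agents that contribute $e_{j,t}$. These choices determine the next set:
$$
I_{t-1}=\begin{cases}\mathcal N(J_t),&\epsilon_t=0,\\ \mathcal N(I_t\cup J_t),&\epsilon_t=1.\end{cases} \tag{3}
$$
By induction, $\mathcal N(I_t)\subseteq L_t$ for all $t$.

We call $D=(\epsilon_t,J_t)_{t=1}^m$ a *diagram*. Its number of errors is $|D|=\sum_t(\epsilon_t+|J_t|)$. We retain the diagrams with $|D|<k$.

### 3.3. Spliced importance weights

Multiply out the differences in a retained diagram. In each layer this selects a subset $J_t'\subseteq J_t$ that carries $p$ rather than $-\widehat p$. If $\epsilon_t=1$, it also selects $p_{I_t,t}$ or $-q_{I_t,t}$. A diagram together with these selections is a *plan* $\sigma$, and $\operatorname{sgn}(\sigma)$ is the product of the selected signs.

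A layer $t\ge1$ is a restart of the plan if $I_t\ne\emptyset$ and $I_t$ carries $q$. Put $F_t=I_t$ at a restart and $F_t=\emptyset$ otherwise. Put $B_t=(I_t\setminus F_t)\cup J_t'$. The layer functions of the plan are
$$
\psi_t^\sigma=q_{F_t,t}\;p_{B_t,t}\;\widehat p_{(F_t\cup B_t)^c,t}.
$$
Rule (3) guarantees that
$$
\mathcal N(B_t)\subseteq I_{t-1}. \tag{4}
$$

Let $z(t)$ be the number of restarts in layers strictly after $t$. A retained diagram has at most $k$ nonempty sets $I_t$, so $z(t)\le k$. Take $k+1$ observed trajectories $(S^z,A^z,R^z)$, $z=0,\ldots,k$, on times $0,\ldots,m$.

**Algorithm 1 (weight of a plan).** Set $s_0=S_0^{z(0)}$ and $w=1$. For $t=0,\ldots,m$, do the following.

1. If $t\ge1$, generate the states.
   - For $j\in B_t$, set $s_{j,t}=S_{j,t}^{z(t-1)}$.
   - For $j\in F_t$, set $s_{j,t}=S_{j,t}^{z(t)}$.
   - Draw every other $s_{j,t}$ independently from $\widehat p_j(\cdot\mid x_{j,t-1})$.
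   - At a restart, multiply $w$ by $\widehat p_{F_t,t}/\widehat\nu_{F_t}(s_{F_t,t})$.
2. Generate the actions.
   - For $j\in I_t$, set $a_{j,t}=A_{j,t}^{z(t)}$ and multiply $w$ by $\pi_j(a_{j,t}\mid s_t)/b_j(a_{j,t}\mid S_t^{z(t)})$.
   - Draw every other $a_{j,t}$ independently from $\pi_j(\cdot\mid s_t)$.

Let $\overline w_\sigma$ be the mean of the final $w$ over the simulation, with the observed trajectories held fixed. The weight of agent $i$ is
$$
W_i=\sum_\sigma\operatorname{sgn}(\sigma)\,\overline w_\sigma ,
$$
where the sum runs over the plans of all retained diagrams.

### 3.4. The value estimator

Cut the data into stretches of length $3m$ and discard the first $m$ periods of each. Label the remaining times $0,\ldots,2m-1$. Group the stretches into $n=\lfloor T/\{3m(k+1)\}\rfloor$ batches of $k+1$ stretches.

Within a batch, let $W_{i,\tau}$ be the weight computed from times $\tau-m,\ldots,\tau$, and form
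$$
Y=\frac1{Nm}\sum_{i=1}^N\sum_{\tau=m}^{2m-1}W_{i,\tau}R^0_{i,\tau}.
$$
Our estimator $\widehat V$ is the mean of the $n$ batch values. Let $\widehat\sigma^2$ be their sample variance.

Appendix A contains the guarantees. Lemma 1 shows that the weights are bounded, nearly unbiased and almost local. Theorem 1 gives (1), and Theorem 2 justifies the interval $\widehat V\pm1.96\,\widehat\sigma/\sqrt n$. Theorem 3 and Corollary 1 show that polynomial simulator accuracy is necessary. Corollary 2 treats a simulator fitted to the experiment.

## 4. Discussion

Shi et al. (2023) left open the estimation of direct and indirect effects. Let $V(\pi,\pi')$ be the mean reward when the state has law $\nu^\pi$ and the current action follows a local policy $\pi'$. Their direct effect is $V(\mathbf 0,\mathbf 1)-V(\mathbf 0,\mathbf 0)$, and their indirect effect is $V(\mathbf 1,\mathbf 1)-V(\mathbf 0,\mathbf 1)$. To estimate $V(\pi,\pi')$, use $\pi'$ in layer $m$ of Algorithm 1. The proofs use only the locality of the policy in that layer. Hence both effects obey (1) when the two constant policies satisfy (EM).

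Our assumptions and those of Shi et al. (2023) are not nested. We exclude unobserved citywide shocks and deterministic constraints such as an exactly conserved fleet. We also need known randomization probabilities and a valid exponent $\alpha$.

The dependence on $\alpha$ is not settled. For small $\alpha$, the logarithm of the best constant lies between orders $\alpha^{-1}$ and $\alpha^{-(g+2)}$. Our constants are large, and we claim neither semiparametric efficiency nor good performance at practical sample sizes. Graphs of exponential growth remain open.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Dai, R., Wang, J., Zhou, F., Luo, S., Qin, Z., Shi, C. and Zhu, H. (2024). Causal deepsets for off-policy evaluation under spatial or spatio-temporal interferences. arXiv:2407.17910.

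Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann. Oper. Res.* 208.

Gottesman, O., Liu, Y., Sussex, S., Brunskill, E. and Doshi-Velez, F. (2019). Combining parametric and nonparametric models for off-policy evaluation. *ICML*.

Hallak, A., Schnitzler, F., Mann, T. and Mannor, S. (2015). Off-policy evaluation for MDPs with unknown structure. arXiv:1502.03255.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.

Jia, S., Kallus, N. and Yu, C. L. (2023). Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.

Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.

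Li, L. and Liu, W. (2026). Localized doubly robust estimation and inference for longitudinal causal effects under network interference. arXiv:2612.07015.

Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. A. (2022). Batch policy learning in average reward Markov decision processes. *Ann. Statist.* 50.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.

Mori, H. (1965). Transport, collective motion, and Brownian motion. *Prog. Theor. Phys.* 33.

Qu, G., Lin, Y., Wierman, A. and Li, N. (2020). Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*.

Rakhsha, A., Wang, A., Ghavamzadeh, M. and Farahmand, A. (2022). Operator splitting value iteration. *NeurIPS*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

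Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Shi, C., Wan, R., Chernozhukov, V. and Song, R. (2021). Deeply-debiased off-policy interval estimation. *ICML*.

Shi, C., Wan, R., Song, G., Luo, S., Zhu, H. and Song, R. (2023). A multi-agent reinforcement learning framework for off-policy evaluation in two-sided markets. *Ann. Appl. Stat.* 17. arXiv:2202.10574.

Yang, Y., Luo, R., Li, M., Zhou, M., Zhang, W. and Wang, J. (2018). Mean field multi-agent reinforcement learning. *ICML*.

## Appendix A. Theoretical results

The five standing assumptions are in force throughout. The letters $c,C$ denote positive constants that depend only on $(\kappa,\gamma,g)$. The letter $K$ denotes a quantity at most $\exp(Ck^{g+2})$. Their values may change between occurrences.

### A.1. A key lemma

**Lemma 1.** Suppose (SA) holds.

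(i) If the $k+1$ trajectories are independent and stationary under $b$, then for every measurable $f$ with $|f|\le1$,
$$
\Big|\mathbb E\{W_if(X^0_{i,m})\}-\int f\,d\mu_i^\pi\Big|\le K(NT)^{-3/4}.
$$

(ii) We have $W_i=\sum_{\ell=0}^mW_i^{(\ell)}$, where $\|W_i^{(\ell)}\|_\infty\le Ke^{-c\ell/k}$. The term $W_i^{(\ell)}$ depends only on observed states and actions in $\mathcal N_{2\ell+2}(i)$ at times $m-\ell,\ldots,m$. In particular, $\|W_i\|_\infty\le K$.

Part (i) holds for every bounded $f$, which is why no reward model is needed.

### A.2. Statistical performance guarantees

**Theorem 1 (rate).** Suppose (SA) holds with $\delta=(NT)^{-\alpha}$, $0<\alpha\le1$, and $T\ge3m(k+1)$. Then
$$
\mathbb E\{\widehat V-V(\pi)\}^2\le\frac{\exp(C\alpha^{-(g+2)})}{NT}.
$$

**Theorem 2 (inference).** Consider a sequence of systems satisfying (SA), with $\alpha,\kappa,\gamma,g$ fixed. Suppose that $T/\log^{2g+3}(NT)\to\infty$ and that $\operatorname{Var}(R_{i,t}\mid X_{i,t},S_{i,t+1})\ge\sigma_0^2$ for a fixed $\sigma_0>0$. Then
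$$
\frac{\sqrt n\{\widehat V-V(\pi)\}}{\widehat\sigma}\xrightarrow{d}N(0,1),\qquad \frac{\widehat\sigma}{\sqrt n}=O_p((NT)^{-1/2}).
$$

**Theorem 3 (lower bound).** Take any graph satisfying (PG), and states in $[0,1]$ with Lebesgue reference measure. Let $b$ be the Bernoulli$(1/2)$ design, let $\pi$ always treat, and let $\widehat p_i\equiv1$. If $\delta=(NT)^{-\alpha}\le\min\{1/2,1/\log(NT)\}$, then every estimator $\widetilde V$ satisfies
$$
\sup\mathbb E\{\widetilde V-V(\pi)\}^2\ge\frac{2^{1/(5\alpha)}}{128\,NT}.
$$
The supremum is over systems satisfying the standing assumptions and (SA).

For given graph, state spaces, policies and simulator, consider the minimax mean squared error over the systems satisfying the standing assumptions and (SA). Let $\mathcal R_{N,T}(\delta)$ be its supremum over these known ingredients.

**Corollary 1.** Fix $\kappa,\gamma,g$. Along any sequence with $T/\log(NT)\to\infty$ and $0<\delta\le1/2$,
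$$
\mathcal R_{N,T}(\delta)=O\Big(\frac1{NT}\Big)\quad\text{if and only if}\quad\liminf\frac{\log(1/\delta)}{\log(NT)}>0 .
$$

**Corollary 2.** Let each state space be $[0,1]^d$ with Lebesgue measure. Suppose $p_i\ge1/\kappa$, and suppose $p_i(y\mid s,a)$ is $\beta$-Hölder in $(y,s)$ with constant $\kappa$, where $0<\beta\le1$. If $N\le T^\rho$ for a fixed $\rho\ge0$, then an estimator based on the experiment alone has mean squared error at most $C'/(NT)$. Here $C'$ depends only on $\kappa,\gamma,g,d,\beta,\rho$.

## Appendix B. More on the learning procedure

### B.1. Fitted simulators

The simulator may be fitted on the first half of the trajectory and $\widehat V$ computed on the second half. The initial law is arbitrary, so our results apply conditionally on the first half. If (SA) fails with probability $\xi$, projecting $\widehat V$ onto $[-1,1]$ adds at most $4\xi$ to the bound of Theorem 1. Theorem 2 remains valid if $\xi\to0$.

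### B.2. Computation

Fix $\alpha$, and suppose that the simulator and policies can be sampled and evaluated. Each weight involves polylogarithmically many plans. Each $w$ is a bounded Lipschitz function of at most $k$ values of $\widehat\nu$, and each such value is a truncated mean of a bounded simulated variable.

Replace every simulation mean by an average of $(NT)^2$ draws. This changes each batch value in $L^2$ by at most a power of $\log(NT)$ divided by $NT$. The rate and the normal limit are therefore attainable in time polynomial in $NT$.

## Appendix C. Proofs

Put $M=m^{g+1}$. We have $\gamma^m\le(NT)^{-4}$, $m\le C\log(NT)$ and $1/\alpha\le k\le C/\alpha$. Maximizing a power times a decaying exponential gives
$$
(1+x)^{Ck}e^{-cx/k}\le Ke^{-cx/(2k)},\qquad M^{2k}\le K(NT)^{1/4},\qquad M\delta\le Ke^{-cm/k} \tag{5}
$$
for $x\ge0$.

Consider a complete or partial diagram with at most $k$ errors. By (3), $I_{t-1}$ is nonempty only if layer $t$ contains an error. So at most $k+1$ of the sets $I_t$ are nonempty. Each lies within distance $k+1$ of $\{i\}\cup\bigcup_tJ_t$, a set of at most $k+1$ agents. Hence
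$$
\sum_t|I_t|\le Ck^{g+2},\qquad 0\le w\le\kappa^{3\sum_t|I_t|}\le K. \tag{6}
$$

### C.1. Two auxiliary lemmas

**Lemma 2.** Run the simulator under either policy from any state. For $1\le t\le m$, the law of $s_{U,t}$ is within total variation distance $C|U|(\gamma^t+M\delta)$ of that policy's true stationary marginal. Consequently,
$$
\int|\widehat\nu_U-\nu_U|\,d\lambda\le C|U|M\delta .
$$

*Proof.* At most $C|U|M$ individual transitions can affect $s_{U,t}$. Leave the transitions into layer 1 unchanged, and replace the others by true transitions one at a time.

In every intermediate process, the input states of the transition being replaced have joint density at most $\kappa^\Delta$. Summing over input actions, (SA) bounds the change in total variation by $(2\kappa)^\Delta\delta$. After all replacements, (EM) applies to the last $t-1$ steps. This proves the first claim.

For the second, take $t=m$ and use $\gamma^m\le\delta$. By (LO), truncation from below does not increase the error. ∎

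**Lemma 3.** If the trajectories are independent and stationary under $b$, then for every plan and every bounded $f$,
$$
\mathbb E\{\overline w_\sigma f(X^0_{i,m})\}=\langle\psi^\sigma;f\rangle .
$$

*Proof.* On $I_t$, the simulated states and actions equal those of trajectory $z(t)$. For $t=0$ and at restarts this holds by construction. In other layers it holds because $I_t\subseteq B_t$ and $z(t)=z(t-1)$. In particular, $x_{i,m}=X^0_{i,m}$.

Let $\mathcal G_t$ be generated by the simulated path through $s_t$ and by the trajectories $z\ge z(t)$ through their states at time $t$. This is a filtration, since $z(t)$ is nonincreasing.

Condition on $\mathcal G_{t-1}$. The actions copied on $I_{t-1}$ are independent, with the probabilities that appear in the denominators of Step 2. After weighting, $a_{t-1}$ therefore has law $\pi(\cdot\mid s_{t-1})$.

Now condition also on $a_{t-1}$ and on all actions of trajectory $z(t-1)$ at time $t-1$. The following three groups of new states are independent.

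- For $j\in B_t$, (4) gives $X^{z(t-1)}_{j,t-1}=x_{j,t-1}$. So these states have joint density $p_{B_t,t}$.
- At a restart, trajectory $z(t)$ is independent of everything revealed so far. The states on $F_t$ have density $\nu_{F_t}$, which the weight turns into $q_{F_t,t}$.
- The remaining states have density $\widehat p_{(F_t\cup B_t)^c,t}$.

Thus the weighted conditional law of $(a_{t-1},s_t)$ given $\mathcal G_{t-1}$ is $\pi(a_{t-1}\mid s_{t-1})\psi_t^\sigma\,\lambda(ds_t)$. Apply the action calculation in layer $m$, and then integrate out layers $m,\ldots,1$. Since $s_0\sim\nu$, the claim follows. ∎

### C.2. Proof of Lemma 1(i)

**Step 1: stopping the expansion.** Expand the brackets in (2) one at a time. Go from layer $m$ to layer 1, and take the bracket of $I_t$ first within each layer. Stop a branch as soon as it contains $k$ errors, leaving its remaining brackets intact.

The branches that are never stopped are exactly the retained diagrams. By Lemma 3, their total contribution is $\mathbb E\{W_if(X^0_{i,m})\}$. The total over all branches is $\langle\psi^*;f\rangle$, which is within $C\gamma^m$ of $\int f\,d\mu_i^\pi$ by (EM).

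A branch has at most $CM$ decisions and is determined by the positions of its errors. So there are at most $(CM)^k$ stopped branches.

**Step 2: reduction to a probability law.** Fix a stopped branch and take absolute values. Bound each factor $q_{I,t}$ outside an error by $\kappa^{2|I|}\widehat p_{I,t}$. Give every state whose transition belongs to an error the conditional density 1.

By (6), the branch contributes at most $K$ times the expected product of its $k$ absolute errors. This expectation is under a process that starts from $\nu$ and draws each state from $p_j$, $\widehat p_j$ or the density 1. By successive conditioning, any $h$ state variables of this process have joint density at most $\kappa^h$.

**Step 3: size of one error.** An error $e_{j,t}$ is bounded by $u_{j,t}=\max_a|e_j(s_{j,t}\mid s_{\mathcal N(j),t-1},a)|$. This is a function of at most $\Delta+1$ state variables. It is at most $\kappa$, and its $\lambda$-integral is at most $2^\Delta\delta$.

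For the other kind of error,
$$
|p_{I,t}-q_{I,t}|\le\kappa^{2|I|}\Big\{\sum_{j\in I}u_{j,t}+|\nu_I-\widehat\nu_I|(s_{I,t})\Big\}.
$$
The right side depends on at most $(\Delta+1)|I|$ state variables, all in layers $t-1$ and $t$. It is at most $C^{|I|}$. By Lemma 2, its integral is at most $C^{|I|}M\delta$.

**Step 4: errors with disjoint variables.** Suppose at least $k/2$ errors have the form $p_I-q_I$. They lie in distinct layers, so at least $k/4$ of them lie in layers of the same parity. The bounds of Step 3 for these errors involve disjoint sets of variables.

Otherwise, at least $k/2$ errors have the form $e_{j,t}$. Each state variable occurs in at most $\Delta+1$ of the functions $u_{j,t}$. Greedy selection gives at least $k/\{2(\Delta+1)^2\}$ of them with disjoint variables.

In either case we can select $\lceil1/\alpha\rceil$ errors with disjoint variables. Bound the others by their suprema and apply the joint density bound of Step 2. The integral then factorizes. All constants multiply to at most $\exp(Ck+C\sum_t|I_t|)\le K$. So the branch contributes at most
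$$
K(M\delta)^{\lceil1/\alpha\rceil}\le KM^k/(NT).
$$
Summing over the stopped branches and using (5) proves (i). ∎

### C.3. Proof of Lemma 1(ii)

Hold the observed trajectories fixed, and put $J_0=\emptyset$. Call layer $t$ of a retained diagram *active* if $I_t\cup J_t\ne\emptyset$. Layer $m$ is active, and there are at most $2k$ active layers. The *span* $\ell$ is $m$ minus the earliest active layer. Let $W_D$ be the signed sum of $\overline w_\sigma$ over the at most $2^k$ plans of $D$.

**Step 1: cancellation across a gap.** We claim that
$$
|W_D|\le K(1+\ell)^g\{\gamma^{\ell/(2k)}+M\delta\}. \tag{7}
$$
For $\ell<4k$ this follows from (6). Otherwise there are consecutive active layers $t<t'$ with $t'-t\ge\ell/(2k)\ge2$. Layer $t+1$ is inactive, so $I_t=\emptyset$ by (3). Hence $J_t\ne\emptyset$ and $t\ge1$.

Group the plans that differ only in $J_t'$. Within a group the signs sum to zero, and the indices $z(\cdot)$ agree. The plans also act identically before and after layer $t$, and layer $t$ carries no weight.

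Let $h(s_t)$ be the conditional mean of the product of the weights after layer $t$. It is the same function for all plans in the group. From $s_t$ to $s_{t'-1}$, Algorithm 1 simply runs the simulator under $\pi$. Given $s_{t'-1}$, the mean of the remaining product is at most $K$ and depends only on the states in $L_{t'-1}$. This set has at most $C(1+\ell)^g$ agents.

By Lemma 2, $h$ differs from a constant by at most the right side of (7). The constant cancels within the group. The earlier weights are at most $K$, so (7) follows.

**Step 2: summation.** The errors of a diagram of span $\ell$ occupy fewer than $k$ out of at most $C(1+\ell)^{g+1}$ positions. There are therefore at most $\{C(1+\ell)^{g+1}\}^k$ such diagrams. By (5) and (7), their absolute contributions sum to at most $Ke^{-c\ell/k}$.

**Step 3: locality.** Apart from $s_0$, a plan of span $\ell$ reads only observed states and actions in $L_t$ at times $t\ge m-\ell$. These agents lie in $\mathcal N_{2\ell+2}(i)$. The plan depends on $s_0$ only through $L_0$.

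If $\ell\le m/2$, all layers before $m-\ell\ge2$ are inactive. By Lemma 2, replacing $s_0$ by $s^\circ$ then changes $\overline w_\sigma$ by at most $KM(\gamma^{m/2}+M\delta)$. By (5), these changes sum over all such plans to at most $Ke^{-cm/k}$.

For $\ell\le m/2$, let $W_i^{(\ell)}$ be the contribution of the diagrams of span $\ell$ after this replacement. Put the changes, and all diagrams of larger span, into $W_i^{(m)}$. Set the other terms to zero. This decomposition has the stated properties. ∎

### C.4. Proof of Theorem 1

**Step 1: independent stretches.** Given the history through the first state of a stretch, the state $m$ periods later is within total variation distance $\kappa N\gamma^m$ of $\nu$. So the joint law of the retained data is within $\kappa NT\gamma^m\le\kappa(NT)^{-3}$ of the law of independent stationary stretches. Since $|\widehat V|\le K$, we may work under the latter law.

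The batch values are then i.i.d. The weight $W_{i,\tau}$ uses only states and actions up to time $\tau$. Lemma 1(i) with $f=r_i$ therefore gives
$$
|\mathbb EY-V(\pi)|\le K(NT)^{-3/4}. \tag{8}
$$

**Step 2: local approximation.** Extend the stationary trajectories of a batch to negative times. Generate them from independent random seeds, one for each trajectory, agent and time. Let $\mathcal H_t$ be their history through the states at time $t$.

Write $Z_{i,\tau}=W_{i,\tau}R^0_{i,\tau}$. For $r\ge1$, let $Z^{[r]}_{i,\tau}$ retain only the terms $\ell\le r$ of Lemma 1(ii). Then
$$
|Z^{[r]}_{i,\tau}|\le K,\qquad |Z_{i,\tau}-Z^{[r]}_{i,\tau}|\le Ke^{-cr/k}.
$$

Influence travels at most two edges per period. Hence, for $t\le\tau-r$, the variable $Z^{[r]}_{i,\tau}$ is a function of the states at time $t$ and the seeds from time $t$ onward, all within distance $2r+3+2(\tau-t)$ of $i$.

In particular, $\mathbb E(Z^{[r]}_{i,\tau}\mid\mathcal H_{\tau-r})$ depends on at most $C(1+r)^g$ states in each trajectory. By (EM),
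$$
\big|\mathbb E(Z^{[r]}_{i,\tau}\mid\mathcal H_t)-\mathbb EZ^{[r]}_{i,\tau}\big|\le K(1+r)^g\gamma^r\qquad\text{for }t\le\tau-2r. \tag{9}
$$

**Step 3: covariances.** Let $\tau\le\tau'$ and $u=\operatorname{dist}(i,i')+\tau'-\tau$. We claim that
$$
|\operatorname{Cov}(Z_{i,\tau},Z_{i',\tau'})|\le Ke^{-cu/k}. \tag{10}
$$
This is immediate for $u<50$. Otherwise put $r=\lfloor u/50\rfloor$. It suffices to bound the covariance of the two truncated variables.

If $\tau'-\tau\ge3r$, the first truncated variable is $\mathcal H_{\tau+1}$-measurable and $\tau+1\le\tau'-2r$. Apply (9) to the second.

If $\tau'-\tau<3r$, then $\operatorname{dist}(i,i')>47r$. Given $\mathcal H_{\tau-2r}$, the truncated variables use seeds within distance $15r$ of $i$ and $i'$, respectively. They are therefore conditionally independent, and (9) bounds the covariance of their conditional means. This proves (10).

By (PG), the sum of (10) over $(i',\tau')$ is at most $K$. Thus
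$$
\operatorname{Var}(Y)\le K/(Nm). \tag{11}
$$
Finally, $nm\ge T/\{6(k+1)\}$. Combining (8) and (11) gives mean squared error at most $K/(NT)$, and $k\le C/\alpha$ completes the proof. ∎

### C.5. Proof of Theorem 2

Here $k$ is bounded. By Step 1 above, we may again take the stretches to be independent and stationary.

Given all states and actions, the weights are fixed and the rewards are independent. Lemma 1(i) with $f=1$ gives $\mathbb EW_{i,\tau}\to1$ uniformly. So eventually
$$
\operatorname{Var}(Y)\ge\frac{\sigma_0^2}{(Nm)^2}\sum_{i,\tau}\mathbb EW_{i,\tau}^2\ge\frac{\sigma_0^2}{2Nm}. \tag{12}
$$

Fix $\tau$ and apply Step 2 above with $r=m$. Given $\mathcal H_{\tau-2m}$, the variable $Z_{i,\tau}$ uses only seeds within distance $9m$ of $i$. These $N$ variables thus have a conditional dependency graph whose closed neighborhoods have size at most $d_*\le\min(N,Cm^g)$.

Expand the fourth moment of their conditionally centered sum. A term vanishes unless each index is equal or adjacent to another of the four. At most $C(N^2d_*^2+Nd_*^3)\le CN^2m^{2g}$ terms remain. By (9), each conditional mean is within $K/N$ of the unconditional mean. Minkowski's inequality over $\tau$ now gives
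$$
\mathbb E(Y-\mathbb EY)^4\le Km^{2g}/N^2 .
$$

Together with (12), this yields
$$
\frac{\mathbb E(Y-\mathbb EY)^4}{n\operatorname{Var}(Y)^2}=O\Big(\frac{m^{2g+3}}{T}\Big)\to0 .
$$
Lyapunov's theorem gives the normal limit for the standardized mean of the batch values. Chebyshev's inequality gives $\widehat\sigma^2/\operatorname{Var}(Y)\to1$ in probability. By (11) and (12), the standard error has exact order $(NT)^{-1/2}$, so the bias (8) is negligible. ∎

### C.6. Proof of Theorem 3

Put $h=\lfloor1/(5\alpha)\rfloor$ and $\eta=\delta/\max(h,1)$. The condition on $\delta$ gives $h\le\log(NT)\le1/\delta$. Hence $\eta\ge\delta^2$ and
$$
\eta^{2h}2^{-h}\ge\delta^{5h}\ge1/(NT). \tag{13}
$$

**Step 1: the systems.** Divide $[0,1]$ into $2^hQ$ equal intervals. Assign each vector in $\{-1,1\}^h$ to exactly $Q$ of them. Let $(\phi_1(s),\ldots,\phi_h(s))$ be the label of the interval containing $s$, and put $\phi_0=1$. Under Lebesgue measure, $\phi_1,\ldots,\phi_h$ are independent symmetric signs.

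The agents evolve independently from uniform initial states, with transition density
$$
p(y\mid s,a)=1+\eta a\sum_{j=1}^h\phi_{j-1}(s)\phi_j(y),
$$
where $s$ and $a$ are the agent's own state and action. Rewards take values $\pm1$, have conditional mean $\theta\phi_h(s)$, and are conditionally independent of the next state.

We have $|p-1|\le\delta\le1/2$. This gives (SA), the density bounds and (LO). It also gives (EM), since two copies of an agent can be coupled with probability at least $1/2$ in each period.

Drop the agent index and condition on the whole action sequence $A$. For $t\ge1$,
$$
\begin{aligned}
\mathbb E\{\phi_j(S_t)\mid S_{t-1},A\}&=\eta A_{t-1}\phi_{j-1}(S_{t-1}),&&1\le j\le h,\\
\mathbb E\{\phi_j(S_t)\phi_h(S_t)\mid S_{t-1},A\}&=0,&&1\le j<h.
\end{aligned} \tag{14}
$$
The first identity gives $V(\pi)=\theta\eta^h$.

We compare $\theta=0$ with the value of $\theta$ determined by $\theta^2\eta^{2h}=2^h/(4NT)$. By (13), it satisfies $|\theta|\le1/2$.

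**Step 2: actions and rewards.** The law of the actions and rewards does not depend on the assignment of labels. For one agent, its likelihood ratio against $\theta=0$ is
$$
\Lambda=\sum_{U\subseteq\{0,\ldots,T-1\}}\theta^{|U|}v_U\prod_{t\in U}R_t,\qquad v_U=\mathbb E\Big\{\prod_{t\in U}\phi_h(S_t)\,\Big|\,A\Big\}.
$$

To compute $v_U$, apply (14) backward from the largest element of $U$. The index of $\phi$ falls by one in each step. If we reach time 0 or another element of $U$ while the index is positive, the expectation is zero. Otherwise we reach $\phi_0=1$ and continue with the next element.

So $v_U=0$ unless the elements of $U$ are at least $h$ and are at least $h$ apart. In that case,
$$
v_U=\prod_{t\in U}\eta^hA_{t-1}\cdots A_{t-h}.
$$
The action windows in this product are disjoint, so $\mathbb Ev_U^2\le(\eta^{2h}2^{-h})^{|U|}$ for every $U$. This includes $h=0$, where $v_U=1$.

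Under $\theta=0$ the products of rewards are orthonormal and independent of the actions. Hence $\mathbb E_0\Lambda^2\le\{1+1/(4NT)\}^T$. For all $N$ agents, the $\chi^2$ divergence is at most $e^{1/4}-1$, and the total variation distance is less than $0.3$.

**Step 3: the states.** Under both hypotheses, choose the balanced assignment of labels uniformly at random. Condition on all labels visited, all actions and all rewards. Their joint law does not depend on the assignment, so the assignment remains uniform. Given the assignment, the states are independent and uniform on the sets with the prescribed labels.

The probability that two observed states share an interval is at most $\{N(T+1)\}^2/Q$. If none do, symmetry shows that the states are uniform points in a uniformly chosen tuple of distinct intervals. This law does not depend on the conditioning variables. For large $Q$, the two mixture laws of the full data are therefore within total variation distance $1/2$.

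The values under the two hypotheses differ by $|\theta|\eta^h$. Every test between the mixtures has average error probability at least $1/4$. Applying this to the test that selects the value closer to $\widetilde V$ gives
$$
\sup\mathbb E\{\widetilde V-V(\pi)\}^2\ge\frac14\Big(\frac{\theta\eta^h}{2}\Big)^2=\frac{2^h}{64NT}\ge\frac{2^{1/(5\alpha)}}{128NT}.\qquad∎
$$

### C.7. Proofs of the corollaries

*Corollary 1.* If the lower limit is positive, Theorem 1 eventually applies with a fixed $\alpha$.

Otherwise, pass to a subsequence on which $\log(1/\delta)/\log(NT)\to0$. Replace $\delta$ by $\min\{\delta,1/\log(NT)\}$. This does not increase the risk, and the ratio still tends to zero. Theorem 3 then gives $NT\,\mathcal R_{N,T}(\delta)\to\infty$ along the subsequence. ∎

*Corollary 2.* In this proof constants may also depend on $d,\beta,\rho$. Put $H=\lceil T^{1/\{8d(\Delta+1)\}}\rceil$, and divide each state space into cubes of side $1/H$. An input cell $u$ of agent $i$ specifies a cube and an action for each member of $\mathcal N(i)$.

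Using the first half of the data, let $n_i(u)$ count the visits to $u$. Let $n_i(u,v)$ count those followed by $S_{i,t+1}\in v$, where $v$ is a cube. Set $\widehat p_i=H^dn_i(u,v)/n_i(u)$ on the corresponding cells.

Given the preceding period, each input cell has probability at least $\kappa^{-2\Delta}H^{-d\Delta}\ge cT^{-1/8}$. Apply Azuma's inequality with deviation $T^{3/4}$ and take a union bound. Outside an event of probability $CNTe^{-c\sqrt T}$, for large $T$ and all $i,u,v$,
$$
n_i(u)\ge cTH^{-d\Delta},\qquad\Big|n_i(u,v)-\sum_{t:X_{i,t}\in u}\int_vp_i(y\mid X_{i,t})\,dy\Big|\le T^{3/4}.
$$
When these inequalities hold, Hölder continuity gives
$$
\max_i\|\widehat p_i-p_i\|_\infty\le C\{H^{-\beta}+H^{d(\Delta+1)}T^{-1/4}\}\le CH^{-\beta}.
$$

Since $NT\le T^{1+\rho}$, condition (SA) then holds for large $T$, with $2\kappa$ in place of $\kappa$ and $\alpha=\beta/\{16d(\Delta+1)(1+\rho)\}$. If a cell is empty or a histogram exceeds $2\kappa$, use the uniform simulator instead.

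Apply Theorem 1 to the second half of the data, as in Appendix B.1. The failure probability is $O(1/(NT))$. Bounded values of $T$ are covered by enlarging $C'$, because $N\le T^\rho$. ∎
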